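\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\heta}{\hat\eta}
\allowdisplaybreaks

\title{Weight variance in double-block sampling\\ with arbitrary block length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The double-block sampler of Awaya and Omori moves a rolling estimation window by two conditional sequential Monte Carlo updates, whose incremental weights are known to be unbiased. We bound the variances of these weights. With $M$ candidates, the forward weight has the variance of the idealised sampler plus a term of exact order $1/M$, uniformly in the block length and the window length. The states and observations may be unbounded, and the model may be misspecified. The backward weight behaves differently: in the realized stochastic volatility model its variance is infinite for every $M$ and every block length $K$. We replace it by an exact weight based on a renewal process, whose variance is $O(e^{-\gamma K}+1/M)$ under an additional integrability condition. For data generated by the model, we also show that the forward weight converges uniformly in $K$ as soon as one mutual information is finite.
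\end{abstract}

\section{Introduction}
Rolling-window estimation lets the parameters of a state space model follow structural changes in economic and financial series. Each move of the window adds one observation and removes another. Awaya and Omori (2017) track the resulting posterior distributions with weighted particles. Their double-block sampler combines block sampling (Doucet et al., 2006) with the conditional sequential Monte Carlo (SMC) update of Andrieu et al.\ (2010), and regenerates $K$ states at each end of the window from $M$ candidates. Their main result, Propositions 5.1--5.4 of that paper, is that both steps have the correct target and unbiased incremental weights.

That result concerns first moments, whereas the effective sample size depends on second moments. For the forward step, Awaya and Omori split the variance into that of an idealised sampler and a Monte Carlo term. They caution that the latter might grow with $K$, and anticipate without proof that $M$ can keep it in check. They give no variance bound for either step.

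We prove three results. First, the Monte Carlo term of the forward step is at most $C/M$ for all $K$ and $M$, with an explicit constant, and the order $1/M$ is sharp. The assumption covers the two models of Awaya and Omori, on compact parameter sets, for any stationary data with a finite second moment. Second, the corresponding statement for their backward step is false. In the realized stochastic volatility model that weight has no finite moment of order greater than one. We construct another exact backward weight and prove a uniform variance bound for it. Third, for well-specified models, the forward weight approaches the idealised weight uniformly in $K$ under a finite information condition alone.

The closest earlier result is due to Karjalainen et al.\ (2023), who obtain time-uniform $L^p$ bounds for the conditional particle filter. They treat a fixed reference path, and require transition densities and likelihoods that are bounded above and away from zero. This excludes both examples considered here. The ergodicity bounds of Lindsten et al.\ (2015) and Andrieu et al.\ (2018) concern the whole block, and remain informative only if $M$ grows with $K$. For ordinary particle filters on non-compact spaces, Whiteley (2013) and Douc et al.\ (2014) bound the asymptotic variance, and van Handel (2009) proves consistency of time averages. Del Moral and Gerber (2026) give high-probability bounds under conditions that are uniform along the observation sequence, and the preprint arXiv:2612.36283 gives time-uniform estimates under Lyapunov conditions. To our knowledge, none of these works treats the reciprocal weight needed to remove an observation. Our proofs use the fact that the reference path is a posterior draw. This tilts the law of the candidates, and the tilt cancels a random denominator that would otherwise have to be bounded from below.

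Section 2 sets up the sampler and exhibits the failure of the backward weight. Section 3 gives the new weight and the main theorem, and Section 4 checks the assumptions in two examples. Section 5 contains the supporting propositions and the information bound, and Section 6 concludes. Proofs are in the Supplementary Material.

\section{Double-block sampling in general state space models}
\subsection{A common notation for the two steps}
We fix the parameter $\theta$ and omit it from the notation. The observation $y_t$ has density $g(y_t\mid x_t)$, the next state has density $f(x_{t+1}\mid x_t,y_t)$, and the states have a stationary density $\chi$. Write $\bar f(x_t\mid x_{t+1})$ for the reversed transition density of the states, and $g(y_t\mid x_t,x_{t+1})$ for the density of $y_t$ given both states. All these densities are assumed positive.

Our main example is the realized stochastic volatility (RSV) model of Takahashi et al.\ (2009),
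\begin{equation}\label{rsv}
y_{1,t}=e^{x_t/2}\epsilon_{1,t},\qquad y_{2,t}=x_t+\xi+\sigma_u\epsilon_{2,t},\qquad x_{t+1}=\mu+\phi(x_t-\mu)+\sigma_\eta\epsilon_{3,t}.
\end{equation}
The errors are standard normal, and independent except that $(\epsilon_{1,t},\epsilon_{3,t})$ is bivariate normal with correlation $\rho$. We assume $|\phi|<1$ and $|\rho|<1$.

Let $t=s+L$ and $n=L+1$. The forward step adds $y_t$ to $y_{s-1:t-1}$, and the backward step then removes $y_{s-1}$. We relabel the dates as \emph{sites} $j=1,\dots,n+1$, so that the added or removed observation is at site $n+1$. For $j\ge2$ put
\begin{align*}
\text{forward:}\quad &\tau=\tau(j)=s-2+j, & Q_j(x,dx')&=f(x'\mid x,y_{\tau-1})\,g(y_\tau\mid x')\,dx',\\
\text{backward:}\quad &\tau=\tau(j)=t+1-j, & Q_j(x,dx')&=\bar f(x'\mid x)\,g(y_\tau\mid x',x)\,dx'.
\end{align*}
In both cases $Q_1(x,dx')=\chi(x')g(y_{\tau(1)}\mid x')\,dx'$, which does not depend on $x$.

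Let $X_j$ be the state at site $j$. Let $\pi_j$ be the law of $X_{1:j}$ proportional to $\prod_{i\le j}Q_i$, and let $\eta_j$ be its last marginal, with $\eta_0$ arbitrary. Set
\[
z_j=\eta_{j-1}(Q_j1),\qquad h=Q_{n+1}1,\qquad p=z_{n+1}=\eta_n(h).
\]
The forward step moves from $\pi_n$ to $\pi_{n+1}$, with $p=p(y_t\mid y_{s-1:t-1},\theta)$. The backward step moves from $\pi_{n+1}$ to $\pi_n$, with $p=p(y_{s-1}\mid y_{s:t},\theta)$. The data are fixed unless stated otherwise, and $\|\cdot\|$ is the supremum norm.

\subsection{Conditional SMC update and incremental weights}
For $j\ge2$ write $Q_j(x,dx')=q_j(x,dx')v_j(x,x')$, where $q_j$ is the proposal and $v_j>0$. Let $1\le K\le L$ and $r=n-K$. The states $X_{1:r}$ are not updated.

We first define an auxiliary law $\mathsf P$, that of an ordinary particle filter. Draw $X_{1:r}\sim\pi_r$ and put $\heta_r=\delta_{X_r}$. At site $j>r$, draw $M$ independent pairs $\zeta_j^m$, each consisting of a parent from $\heta_{j-1}$ and a child $X_j^m$ from $q_j$. Put
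\[
\hat z_j=\frac1M\sum_{m=1}^Mv_j(\zeta_j^m),\qquad V_j^m=\frac{v_j(\zeta^m_j)}{M\hat z_j},\qquad \heta_j=\sum_{m=1}^MV_j^m\delta_{X_j^m},\qquad \Lambda_j=\prod_{i=r+1}^j\frac{\hat z_i}{z_i}.
\]
Let $\G_j$ consist of $X_{1:r}$ and all candidates and parent indices up to site $j$. For $\varphi\ge0$,
\begin{equation}\label{rec}
\mathsf E[\Lambda_j\heta_j(\varphi)\mid\G_{j-1}]=\Lambda_{j-1}\heta_{j-1}(Q_j\varphi)/z_j .
\end{equation}
Hence $dP_j=\Lambda_j\,d\mathsf P$ defines a law for $\G_j$, and its expectation satisfies $E_j[\heta_j(\varphi)]=\eta_j(\varphi)$.

The conditional SMC update places the current path, called the reference, at independent uniform positions among the candidates. It generates the other candidates as under $\mathsf P$. The following fact is due to Andrieu et al.\ (2010); see also Lemmas A.1 and A.2 of Awaya and Omori (2017).

\begin{lem}\label{law}
Let $j>r$, and run the update up to site $j$ with a reference drawn from $\pi_j$. Then $\G_j$ has law $P_j$. Given $\G_j$, the reference ends at position $m$ with probability $V_j^m$.
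\end{lem}

The forward step runs the update up to site $n$. It then proposes one child of the reference and $M-1$ children of parents drawn from $\heta_n$. By Lemma \ref{law}, $\G_n\sim P_n$, and the $M$ new pairs are conditionally independent with law $\heta_n\otimes q_{n+1}$. The backward step runs the update up to site $n+1$, so that $\G_{n+1}\sim P_{n+1}$. Normalised to have mean one given $\theta$, the two weights are
\[
W^+=\hat z_{n+1}/p,\qquad W^-=p/\hat z_{n+1}.
\]
Let $p_K=E_{\pi_n}[h(X_n)\mid X_r]$. The idealised sampler has weights $W_K^+=p_K/p$ and $W_K^-=p/p_K$. The simple sampler, which uses no block, has forward weight $W^+_{\rm s}=v_{n+1}(\zeta)/p$ with $\zeta\sim\eta_n\otimes q_{n+1}$. Since $E[W^+\mid X_{1:r}]=W_K^+$, the Monte Carlo term mentioned in the Introduction is $\Var(W^+)-\Var(W_K^+)$.

\subsection{Weight degeneracy in the backward step}
Plain case-deletion weights can have infinite variance (Peruggia, 1997). Blocking is meant to cure this, but in the RSV model no choice of $K$ and $M$ does so.

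\begin{prop}\label{inf}
Consider the model \eqref{rsv} with $y_{1,s-1}\ne0$. Suppose that for each $x$ the backward proposal density satisfies $\log q_{n+1}(x,x')\ge-O(x'^2)$ as $x'\to-\infty$. Then $E[(W^-)^{1+\delta}]=\infty$ for all $\delta>0$, $K$ and $M$.
\end{prop}

The condition holds for $\bar f$ and for every normal, normal mixture or Student proposal. The cause is the event that all $M$ candidates for the discarded state have very low volatility. This event is very rare for large $M$, so it need not be visible in simulations.

\section{Double-block sampler with a renewal weight}
\subsection{Backward block sampling}
Put $H=\heta_n(h)$. The weight $1/H$ would avoid the problem, but $h$ is an intractable integral. We estimate $1/H$ without bias by counting the points of a stationary renewal process. Such a process starts from a size-biased interval, and the reference path supplies exactly that.

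\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Backward block sampling with a renewal weight}\smallskip

The input is a path $X_{1:n+1}\sim\pi_{n+1}$ and a threshold $T>0$.
\begin{enumerate}
\item Run the conditional SMC update at sites $r+1,\dots,n$.
\item Draw $U$ uniformly on $(0,1)$. Set $S=U\,v_{n+1}(X_n,X_{n+1})$ and $R=0$.
\item While $S\le T$: draw a new $\zeta\sim\heta_n\otimes q_{n+1}$, add $v_{n+1}(\zeta)$ to $S$, and add $1$ to $R$.
\item Independently choose $m$ with probability $V_n^m$. Let $X^*_{1:n}$ consist of $X_{1:r}$ and the lineage of $X_n^m$. Return $X^*_{1:n}$ with incremental weight $R/T$.
\end{enumerate}
\end{minipage}}
\end{center}

We write $\widetilde W=pR/T$ for the normalised weight. The algorithm uses only the operations of the original sampler. The mean number of draws in Step 3 is $T/p$, so a threshold near $Mp$ matches the original budget.

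The renewal identity behind the weight is classical (Feller, 1971, Chapter XI). Sampling until a sum of likelihoods crosses a threshold was used in filtering by Le Gland and Oudjane (2004). Other unbiased estimators of a reciprocal mean are studied by Moka et al.\ (2019).

\subsection{Variance of the incremental weights}
\begin{ass}\label{A}
There are $a\in(0,1]$, numbers $\omega_j\ge1$, probability measures $\lambda_j$ and functions $0<u_j\le1$, with $u_0=1$, such that $Q_j(x,dx')=k_j(x,x')\lambda_j(dx')$ and
\[
e^{-\omega_j}u_{j-1}(x)u_j(x')\le k_j(x,x')\le e^{\omega_j}u_j(x')^a,\qquad \lambda_j(u_j^2)\ge e^{-\omega_j}
\]
for $1\le j\le n+1$. Moreover $\|v_j\|\le e^{\omega_j}$ for $j\ge2$.
\end{ass}

The usual strong mixing condition corresponds to $u_j=1$ and constant $\omega_j$. Here $u_j$ may vanish at infinity, and $\omega_j$ may grow with the size of the observation. Define
\begin{align*}
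\Omega_j&=\sum_{i=1}^{n+1}(1+a)^{-|i-j|}\omega_i, & \bar\omega&=\max_{1\le j\le n}\frac{2}{n-j+1}\sum_{i=j}^n\omega_i, & \gamma&=\frac a4e^{-36\bar\omega/a},\\
A&=\sum_{j=1}^ne^{33\Omega_j-\gamma(n-j)}, & C&=250\,Ae^{21\Omega_n}, & D&=\|Q_n(1/h)\|.
\end{align*}
These quantities are computed separately for the two steps. None of them depends on $K$, $M$ or $T$.

\begin{thm}\label{main}
Let $1\le K\le L$, $M\ge1$ and $T>0$ be arbitrary.
\begin{enumerate}
\item[(i)] If the forward kernels satisfy Assumption \ref{A}, then $\Var(W_K^+)\le Ce^{-\gamma K}$ and
\[
\frac{\Var(W_{\rm s}^+)-\Var(W_K^+)}{M}\le\Var(W^+)-\Var(W_K^+)\le\frac CM .
\]
\item[(ii)] Algorithm 1 is exact: $E[\widetilde W F(X^*_{1:n})]=\pi_n(F)$ for every bounded measurable $F$. If the backward kernels satisfy Assumption \ref{A}, then $E[R]\le CT$, $\Var(W_K^-)\le CDe^{-\gamma K}$ and
\[
\Var(\widetilde W)\le CD\Big(e^{-\gamma K}+\frac1M+\frac1T\Big).
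\]
\item[(iii)] Let the data be random. Suppose that $a$ is fixed and $\omega_j=\tilde\omega_{\tau(j)}$, where $(\tilde\omega_\tau)_{\tau\in\mathbb Z}$ is stationary with a finite mean. Then $C$ and $1/\gamma$ are bounded by almost surely finite random variables whose distributions depend on neither $t$ nor $L$.
\end{enumerate}
\end{thm}

\begin{rem}
$W_K^+$ has the law of a conditional expectation of $W_{\rm s}^+$, on a $\sigma$-field that decreases with $K$. The numerator of the lower bound in (i) is therefore nondecreasing in $K$. It is positive unless the simple weight is already a function of $X_{n-1}$.
\end{rem}

\begin{rem}
When $\theta$ is unknown, the full normalised weight is $w(\theta)W$. Here $W$ is $W^+$ or $\widetilde W$, and $w$ is the ratio of the new and old posterior densities of $\theta$. If $\Var(W\mid\theta)\le\delta$ on the support of the prior, then
\[
E[w^2]\le E[(wW)^2]\le(1+\delta)E[w^2].
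\]
The left side is what one would obtain by integrating out all the states exactly. When the constants are uniform in $\theta$ and $D<\infty$, the choice $K=O(\log(1/\delta))$ and $M=T=O(1/\delta)$ attains it up to the factor $1+\delta$, for any window length.
\end{rem}

\section{Illustrative examples}
In this section $\theta$ ranges over a compact set $\Theta$, and $c_0,c_1,c_2$ are positive constants that depend only on $\Theta$. The proposals are $f(x'\mid x,y_{\tau-1})$ in the forward step and $\bar f(x'\mid x)$ in the backward step.

Put $w_j=1+|y_{\tau(j)}|^2$. Suppose that $c_0\le c_1$, and that functions $\Phi_0=0$ and $x^2\le\Phi_j(x)\le x^2+w_je^{-x}$ satisfy
\begin{equation}\label{suff}
e^{-c_1\{w_j+\Phi_{j-1}(x)+\Phi_j(x')\}}\le\frac{Q_j(x,dx')}{dx'}\le e^{c_1w_j-2c_0\Phi_j(x')},\qquad \|v_j\|\le e^{c_1w_j}.
\end{equation}
Then Assumption \ref{A} holds with
\[
u_j=e^{-c_1\Phi_j},\qquad \lambda_j(dx)\propto e^{-c_0x^2}dx,\qquad a=c_0/c_1,\qquad \omega_j=c_2w_j.
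\]
Indeed, the bounds on $k_j$ follow on dividing by the density of $\lambda_j$, and Jensen's inequality gives $\lambda_j(u_j^2)\ge e^{-2c_1\lambda_j(\Phi_j)}\ge e^{-c_2w_j}$.

Part (iii) of the theorem then applies, uniformly on $\Theta$, whenever $|y_\tau|^2$ is dominated by a stationary sequence with a finite mean. The data need not follow the model. For example, they may switch at arbitrary dates among finitely many jointly stationary, square-integrable series.

\subsection{Linear Gaussian model}
Let $x_t$ follow the autoregression in \eqref{rsv}, and let $y_t=x_t+\sigma\epsilon_t$ with independent standard normal errors. The densities $f$, $\bar f$ and $\chi$ are bounded and normal, so \eqref{suff} holds in both directions with $\Phi_j(x)=x^2$.

In the backward step, $h(z)$ is the density at $y_{s-1}$ of $\mathcal N(\mu+\phi(z-\mu),\sigma^2+\sigma_\eta^2)$. The density of $Q_n(x,dz)$ is at most a constant times $\exp\{-(y_s-z)^2/(2\sigma^2)\}$. Since $\phi^2/(\sigma^2+\sigma_\eta^2)<1/\sigma^2$, the quantity $D$ is bounded on $\Theta$ by a finite function of $(y_{s-1},y_s)$.

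\subsection{RSV model}
Assume that $\phi\ne0$ on $\Theta$, and take $\Phi_j(x)=x^2+y_{1,\tau(j)}^2e^{-x}$. Up to a constant,
\[
\log g(y\mid x)=-\frac x2-\frac{y_1^2e^{-x}}2-\frac{(y_2-\xi-x)^2}{2\sigma_u^2}.
\]
The density $f(\cdot\mid x,y)$ is normal with variance $(1-\rho^2)\sigma_\eta^2$ and mean $\mu+\phi(x-\mu)+\rho\sigma_\eta y_1e^{-x/2}$. The square of this mean is $O(1+x^2+y_1^2e^{-x})$. This gives \eqref{suff} for the forward kernels, and for $Q_1$ in both directions.

For $j\ge2$ the backward kernel has, up to a constant factor, the density
\begin{equation}\label{back}
\exp\Big\{-\frac{(x'-\mu-\phi(x-\mu))^2}{2\sigma_\eta^2}-\frac{(\epsilon_1-\rho\epsilon_3)^2}{2(1-\rho^2)}-\frac{(y_2-\xi-x')^2}{2\sigma_u^2}-\frac{x'}2\Big\},
\end{equation}
where $y=y_{\tau(j)}$, $\epsilon_1=y_1e^{-x'/2}$ and $\epsilon_3=\{x-\mu-\phi(x'-\mu)\}/\sigma_\eta$. The three squared expressions are affine in $(x,x',\epsilon_1)$, and their linear parts are linearly independent because $\phi\ne0$. The exponent therefore lies between
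\begin{equation}\label{two}
-c_1\{w_j+x^2+\Phi_j(x')\}\qquad\text{and}\qquad c_1w_j-2c_0\{x^2+\Phi_j(x')\}.
\end{equation}
The last two terms in \eqref{back} bound $v_j$. Thus \eqref{suff} holds for the backward kernels too.

To bound $D$, suppose that $y_{1,s}\ne0$ and that on $\Theta$
\begin{equation}\label{par}
\phi>0,\qquad \frac{\rho^2}{1-\rho^2}\,\sigma_u^2<\frac{\sigma_\eta^2}{1-\phi^2}.
\end{equation}
The second inequality always holds without leverage. It also holds if $\rho^2\le1/2$ and $\sigma_u^2$ is smaller than the stationary variance of the log volatility.

For $z\le0$, \eqref{two} gives $-\log h(z)\le O(1+z^2)$. The density of $Q_n(x,dz)$ is bounded, uniformly in $x$, by a multiple of $\exp(-2c_0y_{1,s}^2e^{-z})$, which dominates this growth. For $z\ge0$, integrating \eqref{back} with $x=z$ over $x'\in[\phi z,\phi z+1]$ gives
\[
-\log h(z)\le\frac{\alpha z^2}2+O(1+z),\qquad \alpha=\frac{\rho^2(1-\phi^2)^2}{(1-\rho^2)\sigma_\eta^2}+\frac{\phi^2}{\sigma_u^2}.
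\]
On this half-line the density of $Q_n(x,dz)$ is at most $\exp\{-z^2/(2\sigma_u^2)+O(1+z)\}$, and \eqref{par} says that $\alpha<1/\sigma_u^2$. Hence $D$ is bounded on $\Theta$ by a finite function of $(y_{s-1},y_s)$.

Under \eqref{par} and for nonzero returns, the original backward weight thus has infinite variance, while Algorithm 1 with $T=M$ has variance $O(e^{-\gamma K}+1/M)$.

\section{Theoretical justification}
\subsection{Conditional SMC update}
Fix a function $0\le\varphi\le1$ and put
\[
c=\eta_n(\varphi),\qquad b_j=Q_{j+1}\cdots Q_n1,\qquad \psi_j=\frac{Q_{j+1}\cdots Q_n\varphi}{b_j},
\]
so that $b_n=1$ and $\psi_n=\varphi$. Our basic inequality needs no stability assumption.

\begin{prop}\label{gen}
Suppose that the $v_j$ are bounded. Let $B_j=\|v_j\|\,\|b_j\|/\eta_{j-1}(b_{j-1})$ and $d_j=4\|v_j\|\,\|b_j(\psi_j-c)^2\|$. Then $E_n[\heta_n(\varphi)\mid\G_r]=\psi_r(X_r)$, and for every $M\ge1$,
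\[
E_n\big[\{\heta_n(\varphi)-\psi_r(X_r)\}^2\big]\le\frac1M\sum_{j=r+1}^nB_j\,\eta_{j-1}\Big(\frac{d_j}{d_j+b_{j-1}}\Big).
\]
\end{prop}

The summands involve only the exact filter and smoother, and depend on neither $K$ nor $M$. Assumption \ref{A} is used to sum them.

\begin{prop}\label{stab}
Under Assumption \ref{A}, $z_j\ge e^{-3\Omega_j}$ for $j\le n+1$, and
\[
E_n\big[\{\heta_n(\varphi)-\psi_r(X_r)\}^2\big]\le\frac{8A}M,\qquad E_n\big[\{\psi_r(X_r)-c\}^2\big]\le2Ae^{-\gamma K}.
\]
Moreover, $E_{n-1}[\{\heta_{n-1}(\varphi)-\eta_{n-1}(\varphi)\}^2]\le16A(e^{-\gamma K}+1/M)$.
\end{prop}

\subsection{Forward weight}
\begin{prop}\label{fw}
If $\Var(W^+_{\rm s})<\infty$, then
\[
\Var(W^+)-\Var(W_K^+)=\frac{\Var(W_{\rm s}^+)-\Var(W_K^+)}M+\Big(1-\frac1M\Big)\frac{E_n[(H-p_K)^2]}{p^2}.
\]
\end{prop}

The lower bound in Theorem \ref{main}(i) therefore holds without Assumption \ref{A}.

\subsection{Backward weight}
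\begin{prop}\label{ren}
Algorithm 1 satisfies $E[\widetilde WF(X^*_{1:n})]=\pi_n(F)$ and $E[R]=T/p$. If $v_{n+1}$ is bounded, then
\[
E[\widetilde W^2]\le\Big(1+\frac{2\|v_{n+1}\|}T\Big)E_n\Big[\frac pH\Big],\qquad E[(W_K^-)^2]\le E_n\Big[\frac pH\Big]\le p\,\eta_n(1/h).
\]
\end{prop}

Thus $\eta_n(1/h)<\infty$ already bounds the variance uniformly in $K$ and $M$. A rate does not follow directly from Proposition \ref{stab}, since $H$ is not bounded away from zero. The next result supplies it.

\begin{prop}\label{inv}
Under Assumption \ref{A}, $E_n[p/H]-1\le238\,ADe^{21\Omega_n}(e^{-\gamma K}+1/M)$.
\end{prop}

\subsection{Forward weight without a stability assumption}
Assumption \ref{A} requires $Q_j(x,\cdot)$ to be dominated by a finite measure. This can fail when only part of the state is observed. For data generated by the model, uniform convergence holds under a much weaker condition.

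Let $Z_t=(y_t,x_{t+1})$. Write $G(\cdot\mid x_t)$ for its conditional density and $\chi G$ for its stationary density. Put $J=G(Z_t\mid x_t)/\chi G(Z_t)$, so that $I=E[\log J]$ is the mutual information between $x_t$ and $Z_t$.

\begin{prop}\label{info}
Let the data be generated by the stationary model with parameter $\theta$, and let the forward proposal be $f$. Suppose that $I<\infty$, and put $\varepsilon_M=E[\log(1+J/\sqrt M)]+1/\sqrt M$. With the expectation taken over both the data and the sampler,
\[
\sup_{L\ge1}\ \max_{1\le K\le L}E|W^+-W_K^+|\le\inf_{N\in\mathbb N}\sqrt{2(N\varepsilon_M+I/N)}\longrightarrow0\qquad(M\to\infty).
\]
\end{prop}

No bound on the likelihood and no rate of forgetting is assumed. The result covers, for example, every stationary linear Gaussian model with independent nonsingular errors, whatever its dimension and observation matrix.

\section{Conclusion}
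Under Assumption \ref{A}, the number of candidates in the forward step need not grow with the block or the window, and the excess variance is of exact order $1/M$. The original backward weight can have infinite variance for all tuning parameters. The renewal weight keeps the sampler exact and has a uniform variance bound whenever $D<\infty$.

Like the unbiasedness results that they strengthen, our bounds concern one step started from the current posterior. We do not analyse the accumulation of weights over many steps or the MCMC refreshment. The constants are explicit but too conservative for tuning.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrieu, C., A. Doucet and R. Holenstein (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B} 72, 269--342.
\item Andrieu, C., A. Lee and M. Vihola (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli} 24, 842--872.
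\item arXiv:2612.36283 (2026). A Lyapunov approach to uniform-in-time estimates for Feynman--Kac particle models.
\item Awaya, N. and Y. Omori (2017). Particle rolling MCMC with double-block sampling. arXiv:1709.09280.
\item Birch, J. J. (1962). Approximations for the entropy for functions of Markov chains. \emph{Ann. Math. Statist.} 33, 930--938.
\item Del Moral, P. and M. Gerber (2026). A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587.
\item Douc, R., G. Fort, E. Moulines and P. Priouret (2009). Forgetting the initial distribution for hidden Markov models. \emph{Stochastic Process. Appl.} 119, 1235--1256.
\item Douc, R., E. Moulines and J. Olsson (2014). Long-term stability of sequential Monte Carlo methods under verifiable conditions. \emph{Ann. Appl. Probab.} 24, 1767--1802.
\item Doucet, A., M. Briers and S. S\'en\'ecal (2006). Efficient block sampling strategies for sequential Monte Carlo methods. \emph{J. Comput. Graph. Statist.} 15, 693--711.
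\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
\item Grosse, R. B., Z. Ghahramani and R. P. Adams (2015). Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543.
\item Karjalainen, J., A. Lee, S. S. Singh and M. Vihola (2023). On the forgetting of particle filters. arXiv:2309.08517.
\item Le Gland, F. and N. Oudjane (2004). Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. \emph{Ann. Appl. Probab.} 14, 144--187.
\item Lindsten, F., R. Douc and E. Moulines (2015). Uniform ergodicity of the particle Gibbs sampler. \emph{Scand. J. Statist.} 42, 775--797.
\item Moka, S. B., D. P. Kroese and S. Juneja (2019). Unbiased estimation of the reciprocal mean for non-negative random variables. \emph{Proc. Winter Simulation Conference}, 404--415.
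\item Peruggia, M. (1997). On the variability of case-deletion importance sampling weights in the Bayesian linear model. \emph{J. Amer. Statist. Assoc.} 92, 199--207.
\item Takahashi, M., Y. Omori and T. Watanabe (2009). Estimating stochastic volatility models using daily returns and realized volatility simultaneously. \emph{Comput. Statist. Data Anal.} 53, 2404--2426.
\item van den Oord, A., Y. Li and O. Vinyals (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.
\item van Handel, R. (2009). Uniform time average consistency of Monte Carlo particle filters. \emph{Stochastic Process. Appl.} 119, 3835--3861.
\item Whiteley, N. (2013). Stability properties of some particle filters. \emph{Ann. Appl. Probab.} 23, 2500--2537.
\end{list}}

\newpage
\begin{center}\LARGE\bf Supplementary Material\end{center}
\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{law}}
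Let $m_{r+1},\dots,m_j$ be the positions of the reference. The joint density of $(\G_j,m_j)$ is
\[
\pi_r\prod_{i=r+1}^j\frac{q_i(\zeta_i^{m_i})\,v_i(\zeta_i^{m_i})}{Mz_i}=\pi_r\,\Lambda_j\prod_{i=r+1}^jq_i(\zeta_i^{m_i})V_i^{m_i}
\]
times the factors of the other candidates, which are the same as under $\mathsf P$. For $i<j$, $V_i^{m_i}$ is the probability under $\mathsf P$ that candidate $m_{i+1}$ chooses parent $m_i$. The joint density is therefore that of $\mathsf P$ multiplied by $\Lambda_jV_j^{m_j}$. \qed

\subsection{Proof of Proposition \ref{inf}}
By the definition of $P_{n+1}$,
\[
E[(W^-)^{1+\delta}]=p^\delta E_n\big[\mathsf E[\hat z_{n+1}^{-\delta}\mid\G_n]\big].
\]
Fix $\G_n$ and let $\ell\to\infty$. Consider the event that all $M$ pairs at site $n+1$ have parent $X_n^1$ and a child in $[-\ell-1,-\ell]$. Its conditional probability under $\mathsf P$ is at least $e^{-O(\ell^2)}$.

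On this event, $\epsilon_1^2\ge y_{1,s-1}^2e^\ell$ and $\epsilon_3=O(\ell)$ in \eqref{back}. Dividing by the proposal density shows that, for large $\ell$, every $v_{n+1}(\zeta_{n+1}^m)$ is at most $\exp\{-y_{1,s-1}^2e^\ell/4+O(\ell^2)\}$. Hence
\[
\mathsf E[\hat z_{n+1}^{-\delta}\mid\G_n]\ge\exp\{\delta y_{1,s-1}^2e^\ell/4-O(\ell^2)\}\to\infty .
\]
The conditional expectation is infinite for every value of $\G_n$. \qed

\subsection{Proof of Proposition \ref{gen}}
We begin with a bound for a single site. Its use of Jensen's inequality follows Lindsten et al.\ (2015) and Andrieu et al.\ (2018).

\begin{lem}\label{one}
Let $(\beta_m,\alpha_m)$, $m=1,\dots,M$, be independent copies of $(\beta,\alpha)$, where $0<\beta\le\bar\beta$ and $\alpha$ is bounded. Put
\[
b=E[\beta],\quad \bar\alpha=\frac{E[\beta\alpha]}b,\quad \sigma^2=\frac{E[\beta(\alpha-\bar\alpha)^2]}b,\quad S=\sum_m\beta_m,\quad \hat\alpha=\frac{\sum_m\beta_m\alpha_m}S .
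\]
Then $E[(S/M)(\hat\alpha-\bar\alpha)^2]\le2\bar\beta\sigma^2/M$.
\end{lem}
\begin{proof}
For $M=1$ the left side is $b\sigma^2$. For $M\ge2$ use the identity
\[
S(\hat\alpha-\bar\alpha)^2=\sum_m\beta_m(\alpha_m-\bar\alpha)^2-\frac1{2S}\sum_{m\ne m'}\beta_m\beta_{m'}(\alpha_m-\alpha_{m'})^2 .
\]
Given the pairs $m$ and $m'$, the mean of $1/S$ is at least $1/\{2\bar\beta+(M-2)b\}$. Also $E[\beta_1\beta_2(\alpha_1-\alpha_2)^2]=2b^2\sigma^2$. The quantity to be bounded is thus at most
\[
b\sigma^2-\frac{(M-1)b^2\sigma^2}{2\bar\beta+(M-2)b}=\frac{b\sigma^2(2\bar\beta-b)}{2\bar\beta+(M-2)b}\le\frac{2\bar\beta\sigma^2}M.\qedhere
\]
\end{proof}

Since $\eta_j(b_j)=z_{j+1}\cdots z_n$, iterating \eqref{rec} gives
\[
\mathsf E[\Lambda_n\heta_n(\varphi)\mid\G_j]=\Lambda_j\frac{\heta_j(b_j\psi_j)}{\eta_j(b_j)},\qquad \mathsf E[\Lambda_n\mid\G_j]=\Lambda_j\frac{\heta_j(b_j)}{\eta_j(b_j)} .
\]
By Bayes' formula,
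\[
\Psi_j:=\frac{\heta_j(b_j\psi_j)}{\heta_j(b_j)}=E_n[\heta_n(\varphi)\mid\G_j].
\]
This is a martingale under $P_n$, from $\Psi_r=\psi_r(X_r)$ to $\Psi_n=\heta_n(\varphi)$. It suffices to bound its squared increments.

Apply Lemma \ref{one} under $\mathsf P(\cdot\mid\G_{j-1})$, with $\beta_m=v_j(\zeta_j^m)b_j(X_j^m)$ and $\alpha_m=\psi_j(X_j^m)$. Then $b=\heta_{j-1}(b_{j-1})$, $\bar\alpha=\Psi_{j-1}$ and $\hat\alpha=\Psi_j$. The density of $P_n$ on $\G_j$ is
\[
\Lambda_j\frac{\heta_j(b_j)}{\eta_j(b_j)}=\Lambda_{j-1}\frac{S/M}{\eta_{j-1}(b_{j-1})},
\]
and its denominator is not random. Consequently
\begin{equation}\label{incr}
E_n[(\Psi_j-\Psi_{j-1})^2]\le\frac{2B_j}ME_{j-1}[\sigma^2].
\end{equation}
Here $\sigma^2$ is the variance of a $[0,1]$-valued variable under a probability measure, so $\sigma^2\le1/4$. Centring at $c$ instead of $\bar\alpha$ gives $\sigma^2\le d_j/(4b)$. By the convexity of $u\mapsto d_j/(d_j+u)$,
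\[
\sigma^2\le\frac14\min\Big(1,\frac{d_j}b\Big)\le\frac12\,\frac{d_j}{d_j+b}\le\frac12\,\heta_{j-1}\Big(\frac{d_j}{d_j+b_{j-1}}\Big).
\]
The right side is linear in $\heta_{j-1}$, whose mean under $P_{j-1}$ is $\eta_{j-1}$. Substitute into \eqref{incr} and sum over $j$. \qed

\subsection{Proof of Proposition \ref{stab}}
Put $\kappa=1/(1+a)$. We use $\kappa\ge\max(1/2,1-a)$, $\omega_j\le\Omega_j$ and $\Omega_{j\pm1}\le2\Omega_j$.

\begin{lem}\label{filt}
For $1\le j\le n+1$,
\[
z_j\ge e^{-3\Omega_j},\qquad \eta_{j-1}(u_{j-1})\ge e^{-3\Omega_j},\qquad \eta_j(u_j^{-a})\le e^{3\Omega_j}.
\]
\end{lem}
\begin{proof}
Let $\ell_j=-\log\eta_j(u_j)\ge0$, so that $\ell_0=0$. The two bounds on $k_j$ give
\begin{equation}\label{zz}
z_je^{-\ell_j}\ge e^{-2\omega_j-\ell_{j-1}},\qquad z_j\,\eta_j(u_j^{-a})\le e^{\omega_j}.
\end{equation}
By Jensen's inequality, $\eta_j(u_j^{-a})\ge e^{a\ell_j}$. Eliminating $z_j$ yields $\ell_j\le\kappa(3\omega_j+\ell_{j-1})$. By induction, $3\omega_j+\ell_{j-1}\le3\sum_{i\le j}\kappa^{j-i}\omega_i\le3\Omega_j$. The three claims follow from this and \eqref{zz}.
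\end{proof}

\begin{lem}\label{bw}
For $1\le j\le n$,
\[
b_{j-1}\ge e^{-6\Omega_j}\|b_j\|\,u_{j-1},\qquad \|b_j\|\ge\exp\Big(-2\sum_{i=j}^n\omega_i\Big).
\]
\end{lem}
\begin{proof}
Let $s_j=\lambda_j(u_jb_j)\le\|b_j\|$. The lower bound on $k_j$ gives $b_{j-1}\ge e^{-\omega_j}s_ju_{j-1}$. Hence $s_{j-1}\ge e^{-\omega_j-\omega_{j-1}}s_j$ for $j\ge2$. Together with $s_n\ge e^{-\omega_n}$, this proves the second claim.

The upper bound on $k_j$ and Jensen's inequality give
\[
\|b_{j-1}\|\le e^{\omega_j}\lambda_j\big((u_jb_j)^ab_j^{1-a}\big)\le e^{\omega_j}s_j^a\|b_j\|^{1-a}.
\]
So $\varrho_j=\log(\|b_j\|/s_j)\ge0$ satisfies $\varrho_n\le\omega_n$ and $\varrho_{j-1}\le\kappa\varrho_j+2\omega_j+\omega_{j-1}$. It follows that $\varrho_j\le(1+2/\kappa)\Omega_j\le5\Omega_j$, which proves the first claim.
\end{proof}

The two lemmas give $\eta_{j-1}(b_{j-1})\ge e^{-9\Omega_j}\|b_j\|$. We also have $\eta_j(b_j)=\eta_{j-1}(b_{j-1})/z_j$ and $z_j\le e^{\omega_j}$. Therefore
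\begin{equation}\label{three}
\eta_j(b_j)\ge e^{-10\Omega_j}\|b_j\|,\qquad B_j\le e^{10\Omega_j},\qquad \eta_{j-1}(b_{j-1}^{-a})\le e^{12\Omega_j}\|b_j\|^{-a},
\end{equation}
where the first bound is for $j\ge1$ and the other two are for $j\ge2$.

The next lemma adapts the two-copy argument of Douc et al.\ (2009). Put $\gamma_0=2\gamma/a=\frac12e^{-36\bar\omega/a}$.

\begin{lem}\label{forget}
For $1\le j\le n$, $\ \|b_j(\psi_j-c)\|\le2\|b_j\|\,e^{10\Omega_j-\gamma_0(n-j)}$.
\end{lem}
\begin{proof}
For $\mathbf x=(x,\tilde x)$ let $\Delta_i(\mathbf x)=b_i(x)b_i(\tilde x)\{\psi_i(x)-\psi_i(\tilde x)\}$. Since $c=\eta_j(b_j\psi_j)/\eta_j(b_j)$,
\[
b_j(x)\{\psi_j(x)-c\}=\frac1{\eta_j(b_j)}\int\Delta_j(x,\tilde x)\,\eta_j(d\tilde x).
\]
By \eqref{three}, it is enough to show that $\|\Delta_j\|\le2\|b_j\|^2e^{-\gamma_0l}$, where $l=n-j$. For $l\le1$ this follows from $|\Delta_j|\le\|b_j\|^2$. Let $l\ge2$, so that
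\begin{equation}\label{avg}
\sum_{i=j}^n\omega_i\le\bar\omega l .
\end{equation}

We have $\Delta_{i-1}=(Q_i\otimes Q_i)\Delta_i$ and $|\Delta_n|\le1$. Along a path $\mathbf x_j,\dots,\mathbf x_n$, put $U_i=u_i(x_i)u_i(\tilde x_i)$ and $\mathcal K_i=k_i(x_{i-1},x_i)k_i(\tilde x_{i-1},\tilde x_i)$. Then
\[
e^{-2\omega_i}U_{i-1}U_i\le\mathcal K_i\le e^{2\omega_i}U_i^a .
\]
The function $\Delta_i$ is antisymmetric, so $U_i\Delta_i$ integrates to zero under $\lambda_i\otimes\lambda_i$. In the recursion we may therefore replace $\mathcal K_i$ by $\mathcal K_i-e^{-2\omega_i}U_{i-1}U_i$. This difference lies between $0$ and $\mathcal K_i\exp(-e^{-4\omega_i}U_{i-1}U_i)$. Hence
\[
|\Delta_j(\mathbf x_j)|\le\int e^{-\Gamma}\prod_{i=j+1}^n\mathcal K_i\,(\lambda_i\otimes\lambda_i)(d\mathbf x_i),\qquad \Gamma=\sum_{i=j+2}^ne^{-4\omega_i}U_{i-1}U_i .
\]
We split the integral according to $\Sigma=-\sum_{i=j+1}^n\log U_i$.

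If $\Sigma>7\bar\omega l/a$, then $\prod_i\mathcal K_i\le e^{2\bar\omega l-a\Sigma}\le e^{-5\bar\omega l}$. By Lemma \ref{bw}, $\|b_j\|^2\ge e^{-4\bar\omega l}$. This part is thus at most $\|b_j\|^2e^{-\bar\omega l}\le\|b_j\|^2e^{-\gamma_0l}$.

If $\Sigma\le7\bar\omega l/a$, the inequality of arithmetic and geometric means gives
\[
\Gamma\ge(l-1)\exp\Big(-\frac{4\bar\omega l+2\Sigma}{l-1}\Big)\ge\frac l2e^{-36\bar\omega/a}=\gamma_0l .
\]
The total mass of $\prod_i\mathcal K_i$ is $b_j(x_j)b_j(\tilde x_j)$. So this part is also at most $\|b_j\|^2e^{-\gamma_0l}$.
\end{proof}

The bound on $z_j$ is in Lemma \ref{filt}. Since $|\psi_j-c|\le1$, Lemma \ref{forget} gives $d_j\le8\|b_j\|e^{11\Omega_j-\gamma_0(n-j)}$. By $d/(d+b)\le(d/b)^a$ and \eqref{three}, the $j$th summand in Proposition \ref{gen} is at most
\begin{equation}\label{term}
B_j\,d_j^a\,\eta_{j-1}(b_{j-1}^{-a})\le8e^{33\Omega_j-2\gamma(n-j)}.
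\end{equation}
These terms sum to at most $8A$. Under $P_n$, the law of $X_r$ is proportional to $b_r\,d\eta_r$. Therefore
\begin{equation}\label{ideal}
E_n[\{\psi_r(X_r)-c\}^2]\le\frac{\|b_r(\psi_r-c)\|}{\eta_r(b_r)}\le2e^{20\Omega_r-2\gamma(n-r)}\le2Ae^{-\gamma K}.
\end{equation}

For the last claim, repeat the argument with terminal site $n-1$, keeping $\Omega_j$, $\bar\omega$, $\gamma$ and $A$ unchanged. The analogue of \eqref{avg} holds, because $l=n-1-j\ge2$ implies $n-j+1\le2l$. Replacing $n$ by $n-1$ in the exponents of \eqref{term} and \eqref{ideal} costs a factor $e^{2\gamma}\le2$. The two errors are orthogonal, so their sum has mean square at most $16A/M+4Ae^{-\gamma K}$. If $K=1$, the first error is zero. \qed

\subsection{Proof of Proposition \ref{fw}}
Given $\G_n$, the variable $\hat z_{n+1}$ is an average of $M$ independent terms with mean $H$ and second moment $(\heta_n\otimes q_{n+1})(v_{n+1}^2)$. Since $\heta_n$ has mean $\eta_n$,
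\[
\Var(W^+)=\frac1M\Var(W^+_{\rm s})+\Big(1-\frac1M\Big)\Var(H/p).
\]
The martingale identity in the proof of Proposition \ref{gen} holds for any nonnegative integrable $\varphi$, and gives $E_n[H\mid\G_r]=p_K$. Hence $\Var(H/p)=\Var(W_K^+)+E_n[(H-p_K)^2]/p^2$, and the result follows. \qed

\subsection{Proof of Proposition \ref{ren}}
Write $v=v_{n+1}$ and $\nu=\heta_n\otimes q_{n+1}$. We have $\pi_{n+1}=\pi_n\otimes Q_{n+1}/p$, and Step 1 does not use $X_{n+1}$. By Lemma \ref{law}, the joint law of $\G_n$ and the reference pair $\zeta=(X_n,X_{n+1})$ is $dP_n\,v(\zeta)\,\nu(d\zeta)/p$. Thus $\G_n$ has law $(H/p)\,dP_n$. Given $\G_n$, the reference pair has the size-biased law $v\,d\nu/H$.

Condition on $\G_n$. Let $S_0$ be the initial value of $S$. Let $\Sigma_i$ be the sum of the first $i$ terms of an infinite sequence of new weights, with $\Sigma_0=0$. Then
\[
R=\#\{i\ge0:S_0+\Sigma_i\le T\}.
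\]
The density of $S_0$ at $u>0$ is $\nu(v>u)/H$. The densities of the points $S_0+\Sigma_i$ therefore add up to
\[
\frac1H\sum_{i\ge0}\Pr(\Sigma_i\le u<\Sigma_{i+1})=\frac1H ,
\]
and so $E[R\mid\G_n]=T/H$. Averaging over $\G_n$ gives $E[R]=T/p$.

Given $\G_n$, the path $X^*_{1:n}$ is independent of $R$. It follows that
\[
E[\widetilde WF(X^*_{1:n})]=E_n\Big[\frac Hp\cdot\frac pH\,E[F(X^*_{1:n})\mid\G_n]\Big]=\pi_n(F).
\]
The last equality holds because, by Lemma \ref{law}, a lineage selected under $P_n$ has the law of a reference drawn from $\pi_n$.

For the second moment, let $N(u)=E[\min\{i:\Sigma_i>u\}\mid\G_n]$. Wald's identity gives $N(u)\le(u+\|v\|)/H$. A point at $u\le T$ is followed on average by $N(T-u)-1$ further points in $[0,T]$. Counting ordered pairs of points,
\[
E[R^2\mid\G_n]=\frac1H\int_0^T\{2N(T-u)-1\}\,du\le\frac{T^2+2\|v\|T}{H^2}.
\]
Multiply by $p^2/T^2$ and integrate against $(H/p)\,dP_n$ to obtain the bound on $E[\widetilde W^2]$.

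Finally, the law of $X_r$ under $\pi_{n+1}$ has density $p_K/p$ with respect to its law under $\pi_n$. Thus $E[(W_K^-)^2]=E_n[p/p_K]$. Jensen's inequality gives $1/p_K\le E_n[1/H\mid\G_r]$ and $1/H\le\heta_n(1/h)$, which prove the remaining two bounds. \qed

\subsection{Proof of Proposition \ref{inv}}
Assume $D<\infty$. Let $\varphi=h/\|h\|$, $c=\eta_n(\varphi)$ and $\Xi=\heta_n(\varphi)-c$. Since $E_n[H]=p$ and $1/H\le\heta_n(1/h)$,
\[
E_n\Big[\frac pH\Big]-1=E_n\Big[\frac{(H-p)^2}{pH}\Big]\le\frac{\|h\|^2}pE_n[\heta_n(1/h)\,\Xi^2].
\]
The factor $\hat z_n$ in $\Lambda_n$ cancels the denominator of $\heta_n$. By symmetry among the candidates,
\begin{equation}\label{sym}
E_n[\heta_n(1/h)\,\Xi^2]=\frac1{z_n}E_{n-1}\bigg[\mathsf E\Big[\frac{v_n(\zeta_n^1)}{h(X_n^1)}\,\Xi^2\Bigm|\G_{n-1}\Big]\bigg].
\end{equation}

We now separate the two factors in \eqref{sym}. Put
\[
Y_1=\frac1M\sum_mv_n(\zeta_n^m)\{\varphi(X_n^m)-c\},\qquad Y_2=\hat z_n-z_n .
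\]
Then $z_n\Xi=Y_1-Y_2\Xi$ and $|\Xi|\le1$. Let $Y_1'$ and $Y_2'$ be obtained by replacing $\zeta_n^1$ with a conditionally independent copy. Each average changes by at most $\|v_n\|/M$, so
\begin{equation}\label{sep}
z_n^2\Xi^2\le3\big\{(Y_1')^2+(Y_2')^2+4\|v_n\|^2/M^2\big\}.
\end{equation}
Given $\G_{n-1}$, the right side is independent of $\zeta_n^1$. The other factor in \eqref{sym} has conditional mean $\heta_{n-1}(Q_n(1/h))\le D$.

Each $Y_i'$ has conditional variance at most $\|v_n\|^2/(4M)$. Its conditional mean is $(\heta_{n-1}-\eta_{n-1})(F_i)$, where $F_1=Q_n(\varphi-c)$ and $F_2=Q_n1$. Both functions take values in an interval of length $\|v_n\|$. With $\varepsilon=16A(e^{-\gamma K}+1/M)$, Proposition \ref{stab} bounds the mean of the right side of \eqref{sep} by
\[
3\|v_n\|^2\Big(\frac1{2M}+2\varepsilon+\frac4{M^2}\Big)\le14\|v_n\|^2\Big(\frac1M+\varepsilon\Big)\le238A\|v_n\|^2\Big(e^{-\gamma K}+\frac1M\Big),
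\]
where we used $A\ge1$. It remains to note that
\[
\frac{\|h\|^2\|v_n\|^2}{p\,z_n^3}\le e^{5\Omega_{n+1}+11\Omega_n}\le e^{21\Omega_n},
\]
by $\|h\|\le e^{\omega_{n+1}}$ and Lemma \ref{filt}. \qed

\subsection{Proof of Theorem \ref{main}}
We have $p\le\|h\|\le\|v_{n+1}\|\le e^{2\Omega_n}$, $p\ge e^{-6\Omega_n}$ and $z_n\ge e^{-3\Omega_n}$.

(i) Apply Proposition \ref{stab} to $\varphi=h/\|h\|$. This gives
\[
\Var(W_K^+)\le2Ae^{16\Omega_n-\gamma K},\qquad E_n[(H-p_K)^2]/p^2\le8Ae^{16\Omega_n}/M .
\]
Also $\Var(W_{\rm s}^+)\le\|v_{n+1}\|/p\le e^{8\Omega_n}$. Both inequalities now follow from Proposition \ref{fw}.

(ii) Exactness and the bound on $E[R]$ follow from Proposition \ref{ren}. Since $\eta_n(1/h)\le D/z_n$, the same proposition gives
\[
\Var(\widetilde W)\le E_n\Big[\frac pH\Big]-1+\frac{2\|v_{n+1}\|\,pD}{Tz_n}\le E_n\Big[\frac pH\Big]-1+\frac{2De^{7\Omega_n}}T .
\]
Now use Proposition \ref{inv}. Furthermore, $\Var(W_K^-)\le E_n[p/H]-1$ for every $M$. Letting $M\to\infty$ gives the bound on $\Var(W_K^-)$.

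(iii) The sequence $\tilde\Omega_\tau=\sum_{i\in\mathbb Z}(1+a)^{-|i-\tau|}\tilde\omega_i$ is stationary with a finite mean, and $\Omega_j\le\tilde\Omega_{\tau(j)}$. Put $\tau_l=t-1-l$ in the forward case and $\tau_l=s+l$ in the backward case. By the Borel--Cantelli lemma, $\tilde\Omega_{\tau_l}=o(l)$ almost surely. By the ergodic theorem,
\[
\omega^*=\sup_{l\ge0}\frac2{l+1}\sum_{i=0}^l\tilde\omega_{\tau_i}<\infty\quad\text{almost surely}.
\]
Hence $\gamma\ge\gamma^*=(a/4)e^{-36\omega^*/a}>0$ and
\[
C\le250\,e^{21\tilde\Omega_{\tau_0}}\sum_{l\ge0}e^{33\tilde\Omega_{\tau_l}-\gamma^*l}<\infty .
\]
By stationarity, the distributions of these bounds depend on neither $t$ nor $L$. \qed

\subsection{Proof of Proposition \ref{info}}
We regard the candidates as side information about the true states. The proof uses three familiar devices: simulated latent variables as an exact posterior draw (Grosse et al., 2015), a true value hidden among independent alternatives (van den Oord et al., 2018), and the entropy bounds of Birch (1962).

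Let $Y_j$ be the observation at site $j$. Generate $(X_j,Y_j)_{j\ge1}$ from the model, and run the conditional SMC update up to site $n+1$ with the true states as the reference. Write $\mathcal C_j$ for the candidates and parent indices at site $j$. They depend only on $X_{1:j}$, $Y_{1:j-1}$ and independent randomisation. Put $\mathcal F_j=(\G_j,Y_{1:j})$.

Given $\mathcal F_{j-1}$, Lemma \ref{law} shows that the reference pair at site $j$ has the same law as each of the other $M-1$ pairs. The $M$ candidates are thus independent with law $\nu_j=\heta_{j-1}q_j$, and the position of $X_j$ among them remains uniform given $\mathcal C_j$.

\emph{Reduction to a mutual information.} Regard $\hat z_{n+1}$, $p_K$ and $p$ as functions of the last observation $y$. By the previous paragraph, $\hat z_{n+1}(y)$ is the density of $Y_{n+1}$ given $(\G_{n+1},Y_{1:n})$. Likewise, $p_K(y)$ is its density given $(\G_r,Y_{1:n})$. In the actual sampler, $(\G_{n+1},Y_{1:n})$ has the same law as here, and the last observation has conditional density $p(y)$. The inequalities of Pinsker and Jensen give
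\[
E|W^+-W_K^+|=E\int|\hat z_{n+1}(y)-p_K(y)|\,dy\le\sqrt{2\mathcal I},\qquad \mathcal I=I(Y_{n+1};\G_{n+1}\mid\G_r,Y_{1:n}).
\]
For $r\le i\le n$, the chain rule yields
\begin{equation}\label{chain}
\mathcal I=I(Y_{n+1};\G_i\mid\G_r,Y_{1:n})+\sum_{j=i+1}^{n+1}I(Y_{n+1};\mathcal C_j\mid\G_{j-1},Y_{1:n}).
\end{equation}

\emph{Recent candidates.} Given $Z_j=(Y_j,X_{j+1})$, the observations $Y_{j:n+1}$ are independent of $(\mathcal F_{j-1},\mathcal C_j)$. By the chain rule and data processing, the $j$th summand in \eqref{chain} is at most
\begin{align*}
I(Y_{j:n+1};\mathcal C_j\mid\mathcal F_{j-1})&\le I(Z_j;\mathcal C_j\mid\mathcal F_{j-1})=E\log\frac{M^{-1}\sum_mG(Z_j\mid X_j^m)}{\nu_jG(Z_j)}\\
&\le E\log\Big(1+\frac{G(Z_j\mid X_j)}{M\,\nu_jG(Z_j)}\Big).
\end{align*}
The last step is Jensen's inequality over the $M-1$ other candidates, which are conditionally independent of $(X_j,Z_j)$.

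Write $G(Z_j\mid X_j)/\nu_jG(Z_j)=J_jS_j$, where $J_j$ has the law of $J$ and $S_j=\chi G(Z_j)/\nu_jG(Z_j)$. We have $E[S_j]\le1$, because $\nu_jG$ is the density of $Z_j$ given $\mathcal F_{j-1}$. Since
\[
\log(1+J_jS_j/M)\le\log(1+J_j/\sqrt M)+S_j/\sqrt M,
\]
each summand in \eqref{chain} is at most $\varepsilon_M$.

\emph{Earlier candidates.} The first term in \eqref{chain} vanishes if $i=r$. In general, $Y_{i+1:n+1}$ is independent of $\mathcal F_i$ given $X_{i+1}$. That term is therefore at most
\[
I(Y_{n+1};\mathcal F_i\mid Y_{i+1:n})\le I(Y_{n+1};X_{i+1}\mid Y_{i+1:n})=\delta_{n-i},
\]
where $\delta_l=I(Y_{l+1};X_1\mid Y_{1:l})$ and the equality uses stationarity. For any $N\ge1$,
\[
\sum_{l=0}^{N-1}\delta_l=I(X_1;Y_{1:N})\le I(X_1;Z_1)=I .
\]
Choose $l<N$ with $\delta_l\le I/N$, and take $i=\max(r,n-l)$. The sum in \eqref{chain} then has at most $N$ terms, so $\mathcal I\le N\varepsilon_M+I/N$ for all $K$ and $L$.

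Finally, $I<\infty$ and $E[1/J]\le1$ imply $E[\log(1+J)]<\infty$. Hence $\varepsilon_M\to0$ by dominated convergence. Let $M\to\infty$ and then $N\to\infty$. \qed

\end{document}
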